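\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotically sharp pattern conditions for matrix completion, with application to inexact alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

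\begin{document}
\maketitle

\begin{abstract}
We study how the set of observed positions governs the uniqueness of a low-rank completion and the local speed of alternating projections. The pattern is a fixed bipartite graph with $n$ vertices, algebraic connectivity $a$ and maximum degree $\Delta$; it need not be random or regular. We prove that almost every matrix of rank $r$ is uniquely completable when $a\ge(2+\varepsilon)r$, provided that $a^3\ge C_\varepsilon\Delta\log^2n$. The factor $2$ is optimal, since on good sparse expanders the condition meets the parameter count. When $r/\log n\to\infty$ and any two rows, and any two columns, share $o(r)$ observed positions, we also determine the rank function of the completion matroid, up to a factor $1+o(1)$, by a counting formula. Both results follow from lower bounds on the singular values of the Jacobian at Gaussian factors. On the patterns that we show to be completable or independent, exact, regularized and inexact alternating projections converge linearly near almost every matrix of rank $r$, for every value of the inexactness parameter. Under the spectral condition and for Gaussian factors, we bound the rate explicitly with high probability.
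\end{abstract}

\section{Introduction}

Let $M\in\R^{n_1\times n_2}$ be a matrix of rank $r$ that is known only on a set $\Omega$ of positions, called the \emph{pattern}. Matrix completion can be posed as the feasibility problem
\begin{equation}\label{eq:problem}
\text{find } Z\in\cC\cap\cC_r,\qquad
\cC=\{Z:\ \proj_\Omega Z=\proj_\Omega M\},\quad
\cC_r=\{Z:\ \operatorname{rank}Z\le r\},
\end{equation}
where $\proj_\Omega$ sets the entries outside $\Omega$ to zero. The alternating projection method (APM) and its regularized version (RAPM) \cite{ABRS} are natural solvers for \eqref{eq:problem}. Bellavia, Rebegoldi and Silei \cite{BRS} have shown that the projection onto $\cC_r$ in RAPM may be computed inexactly. Bounded sequences of their method, iRAPM, converge to stationary points, at a rate that depends on an undetermined Kurdyka--\L ojasiewicz exponent. They point out that transversality, the classical route to a linear rate, cannot be tested without knowing a point of the intersection.

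In matrix completion, however, the pattern is known in advance. We ask what it reveals about the intersection: when is $M$ its only point, when is it transversal, and how fast do the methods converge near $M$? With $n=n_1+n_2$, the set $\cC_r$ has dimension $r(n-r)$. Hence generic uniqueness requires $|\Omega|\ge r(n-r)$, and transversality requires the opposite inequality. These counts are not sufficient in general.

\subsection{Contribution of the paper}

We regard $\Omega$ as a bipartite graph on the rows and columns. Let $a$ be the second smallest eigenvalue of its Laplacian, $\Delta$ its maximum degree, and $t$ the largest number of common neighbours of two vertices. We call $t$ the \emph{overlap}.

Our first result is a test for uniqueness that needs one eigenvalue and no structural assumption (Theorem~\ref{thm:spectral}). Almost every matrix of rank $r$ is the only solution of \eqref{eq:problem} if
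\begin{equation}\label{eq:headline}
\sqrt{2r+2}\le\sqrt a-\xi,\qquad \xi:=32\big(\sqrt\Delta\log n\big)^{1/3}.
\end{equation}
The correction $\xi$ is negligible when $a^3\gg\Delta\log^2n$. This covers every pattern with $a\gg n^{1/3}\log^{2/3}n$, and every pattern with $\Delta=O(a)$ and $a\gg\log n$. The condition then reads $a\ge(2+o(1))r$, and the factor $2$ cannot be lowered.

Our second result is that counting is asymptotically exact when $t+\log n=o(r)$ (Theorem~\ref{thm:count}). In this regime, the number of algebraically independent observations is
\[
(1+o(1))\min_{S}\big(r|S|+|\Omega|-|\Omega[S]|\big),
\]
where $\Omega[S]$ is the set of edges inside the vertex set $S$. Moreover, the intersection is generically transversal if $|\Omega[S]|\le(1-\varepsilon)r|S|$ for all $S$, and only if $|\Omega[S]|\le r|S|$ for all $S$. If in addition $a$ and $\Delta$ are of order $r$, then $(2+\varepsilon)r$ observations in each row and column give generic uniqueness, however small the fixed ratio $a/r$ is (Theorem~\ref{thm:degree}).

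Third, under each of these sufficient conditions, APM, RAPM and iRAPM converge linearly when started close to a generic $M$ (Corollary~\ref{cor:rate}). Only the first of the two inexactness conditions of \cite{BRS} is used. Under \eqref{eq:headline} and for Gaussian factors, the rate is bounded explicitly with high probability.

All three results rest on Theorem~\ref{thm:main}. For a standard Gaussian $N_1\times N_2$ matrix, the smallest singular value is at least about $\sqrt{N_1}-\sqrt{N_2}$ \cite{DS}. We prove an analogue for the Jacobian of the completion problem, in which $a$ and $2r$ take the roles of $N_1$ and $N_2$. The theorem also gives the asymptotically exact rigidity dimension of sparse pseudorandom graphs of superlogarithmic degree (Corollary~\ref{cor:rigid}).

Our convergence statements are local, and we do not provide a starting point. The numerical constants are not optimized, so the conditions are informative only for large ranks.

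\subsection{Related works}

Generic completability was linked to rigidity theory in \cite{SC} and studied as a matroid property in \cite{KTT}. Combinatorial characterizations are known in rank one \cite{SC} and rank two \cite{Bernstein}. In general rank, Tsakiris \cite{Tsakiris} certifies patterns of minimal size whose columns admit a special partition into $r$ groups. Garamv\"olgyi, Jackson, Jord\'an and Vill\'anyi \cite{GJJV} show that vertex connectivity of order $r^3$ implies uniqueness. For transversality, repeatedly deleting vertices of degree at most $r$ gives the sufficient condition $|\Omega[S]|\le r|S|/2$ for all $S$; see \cite{BBS}. We remove this factor $2$ for patterns with small overlap.

The closest spectral result is that of Bhojanapalli and Jain \cite{BJ}. They treat regular graphs of Ramanujan type and need degree of order at least $r^2$; in return, they recover every strongly incoherent matrix by convex programming. For uniformly random patterns, order $rn\log n$ entries suffice for the convex recovery of incoherent matrices \cite{Hariri,Yan}, and nonconvex methods come close to this \cite{CLY}. For Euclidean rigidity in dimension $r$, Krivelevich, Lew and Michaeli \cite{KLM} require the degree to exceed a multiple of $r\lambda$, where $\lambda$ bounds the nontrivial adjacency eigenvalues. We know of no earlier spectral condition that reaches the parameter count.

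Local linear convergence of alternating projections under transversality is due to Lewis and Malick \cite{LM}; see \cite{Luke} for rank constraints and inexact projections. Vu, Chunikhina and Raich \cite{VCR} express the local rate of APM through a smallest eigenvalue that depends on $M$ and $\Omega$, and predict its limit for uniformly random patterns. Our local convergence argument is of this classical kind. The new part is the estimate of that eigenvalue on deterministic patterns.

The proof splits Gaussian multiplication into creation and annihilation operators, a standard device \cite{Janson}. Bounds of the form $\sqrt{N_1}-\sqrt{N_2}$ with operator coefficients go back to Haagerup and Thorbj\o rnsen \cite{HT}, and a general theory is given in \cite{BBvH}. That theory does not apply directly here, because each Gaussian variable occurs in as many entries of the Jacobian as its vertex has neighbours. This dependence is what produces the graph Laplacian. Our last step is the Chebyshev argument used to analyse the Lanczos method \cite{Saad}.

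\subsection{Outline}

Section 2 fixes the notation and recalls the methods. Section 3 estimates the singular values of the Jacobian. Section 4 derives the results on uniqueness, transversality and convergence. Section 5 discusses sharpness and Euclidean embedding, and Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

\section{Preliminaries}

This section introduces the notions of completability, the algorithms, and some facts on Gaussian polynomials.

\subsection{Notations and basic definitions}

Throughout, $n=n_1+n_2\ge3$, $1\le r\le\min\{n_1,n_2\}$ and $\Omega\ne\emptyset$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The vertex set of the pattern is $\cV=\cV_1\cup\cV_2$, where the two \emph{sides} $\cV_1$ and $\cV_2$ are the rows and the columns. Adjacency is denoted by $i\sim j$.

Let $M=UV^T$, where $U\in\R^{n_1\times r}$ and $V\in\R^{n_2\times r}$ have rank $r$. The vector $x_i\in\R^r$ is the corresponding row of $U$ if $i\in\cV_1$, and of $V$ if $i\in\cV_2$. The tangent space of $\cC_r$ at $M$ is
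\[
T_M=\{XV^T+UY^T:\ X\in\R^{n_1\times r},\ Y\in\R^{n_2\times r}\},\qquad \dim T_M=r(n-r).
\]
The dimension of $\proj_\Omega(T_M)$ is the rank of a matrix that depends linearly on $(U,V)$. It therefore attains its maximum outside a proper algebraic subset. We denote this maximum by $\rk_r(\Omega)$; it is the rank function of the completion matroid.

\begin{definition}
The pattern $\Omega$ is \emph{finitely completable} in rank $r$ if $\rk_r(\Omega)=r(n-r)$. It is \emph{uniquely completable} if, in addition, $\cC\cap\cC_r=\{M\}$ for almost every $(U,V)$. It is \emph{independent} in rank $r$ if $\rk_r(\Omega)=|\Omega|$.
\end{definition}

Finite completability means that $\proj_\Omega:T_M\to\R^\Omega$ is generically injective. Independence means that it is generically surjective, that is, $\cC$ and $\cC_r$ are transversal at $M$. In either case it suffices to find one $M$ with the property.

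\subsection{Alternating projection methods for matrix completion}

Fix $\zeta,\kappa\in(0,1]$, parameters $\alpha_k,\beta_k\in[\kappa,1]$, and $(X^0,Y^0)\in\cC\times\cC_r$. For $k=0,1,\dots$, set
\begin{equation}\label{eq:step1}
X^{k+1}=\proj_{\cC}\big((1-\alpha_k)X^k+\alpha_kY^k\big),\qquad
Y^k_{reg}=(1-\beta_k)Y^k+\beta_kX^{k+1},
\end{equation}
and choose any $Y^{k+1}\in\cC_r$ such that
\begin{equation}\label{eq:step2}
\|Y^{k+1}-Y^k_{reg}\|^2\le\zeta\dist(Y^k_{reg},\cC_r)^2+(1-\zeta)\|Y^k-Y^k_{reg}\|^2 .
\end{equation}
APM is the case $\alpha_k=\beta_k=\zeta=1$. RAPM has $\zeta=1$, $\alpha_k=\lambda_k/(1+\lambda_k)$ and $\beta_k=\mu_k/(1+\mu_k)$, where $\lambda_k,\mu_k$ are its regularization parameters. Every iRAPM sequence satisfies \eqref{eq:step1}--\eqref{eq:step2}, since \eqref{eq:step2} is the first inexactness condition of \cite[Section 3]{BRS}.

\subsection{Polynomials in Gaussian variables}\label{sec:gauss}

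In the \emph{independent model}, all entries of $U$ and $V$ are independent standard normal variables. In the \emph{symmetric model}, $U$ is such a matrix, $V=U$, and $\Omega$ contains no diagonal position. The latter is needed only in Section~\ref{sec:rigid}. In both models the vectors $x_i$ of one side are independent, and so are $x_i$ and $x_j$ for $i\sim j$.

We write $f\in\Pi_p$ if $f$ is a scalar, vector or matrix whose entries are polynomials of degree at most $p$ in the Gaussian variables. \emph{Norms and inner products of such polynomials include the expectation}: they are those of $L^2$.

Let $\partial_{i\alpha}=\partial/\partial x_{i\alpha}$ for $1\le\alpha\le r$. We use the following standard facts \cite{Janson}. The adjoint of $\partial_{i\alpha}$ is $\partial^*_{i\alpha}=x_{i\alpha}-\partial_{i\alpha}$. The commutator $\partial_{i\alpha}\partial^*_{j\beta}-\partial^*_{j\beta}\partial_{i\alpha}$ is $1$ if $x_{i\alpha}$ and $x_{j\beta}$ are the same variable, and $0$ otherwise. The operators $N_i=\sum_\alpha\partial^*_{i\alpha}\partial_{i\alpha}$ are diagonal in the Hermite basis, where $N_i$ gives the degree in $x_i$. The operator $\partial^*_{i\alpha}$ raises this degree by one, and $\partial_{i\alpha}$ lowers it by one. On $\Pi_p$, the sum of the $N_i$ over one side is at most $p$.

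For an $\R^r$-valued polynomial $f$ and a scalar polynomial $g$, put
\[
\delta_jf=\sum_\alpha\partial^*_{j\alpha}f_\alpha,\qquad
\dv_jf=\sum_\alpha\partial_{j\alpha}f_\alpha,\qquad
\partial_j^*g=(\partial^*_{j\alpha}g)_{\alpha=1}^r .
\]
Thus $x_j^Tf=\delta_jf+\dv_jf$, and $\partial_j^*$ is the adjoint of $\dv_j$.

\begin{lemma}\label{lem:gauss}
Let $f\in\Pi_p$ be $\R^r$-valued, and let $g_j\in\Pi_p$ be scalar. With sums taken over one side,
\begin{itemize}
\item[(i)] $\big|\,\|\delta_jf\|^2-\|f\|^2\big|\le\ip{f}{N_jf}$;
\item[(ii)] $\big|\,\|\sum_j\partial_j^*g_j\|^2-r\sum_j\|g_j\|^2\big|\le p\sum_j\|g_j\|^2$;
\item[(iii)] $\sum_j\|\dv_jf\|^2\le(r+p)\|f\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
If $u,v$ range over a set of distinct Gaussian variables, the commutation rule gives
\[
\Big\|\sum_u\partial_u^*f_u\Big\|^2=\sum_u\|f_u\|^2+\sum_{u,v}\ip{\partial_vf_u}{\partial_uf_v}.
\]
The last sum is at most $\sum_{u,v}\|\partial_vf_u\|^2$ in absolute value. Taking the coordinates of $x_j$ gives (i). Taking the variables $x_{j\alpha}$ with $\alpha$ fixed, and then summing over $\alpha$, gives (ii). For (iii), put $g_j=\dv_jf$ and apply (ii) to $\sum_j\|g_j\|^2=\ip{f}{\sum_j\partial_j^*g_j}$.
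\end{proof}

\section{The Jacobian of the completion problem}

In this section the factors follow either Gaussian model. We first scale the Jacobian, then bound it on test vectors that are polynomials of low degree, and finally pass to its singular values.

\subsection{Weighted patterns}

Choose \emph{masses} $m_i>0$, $i\in\cV$, with $\sum_im_i=1$. For $i,j$ on opposite sides, let
\[
h_i=\sqrt{m_i},\qquad w_{ij}=\frac{m_j}{m_i+m_j},\qquad c_{ij}=\frac{m_im_j}{m_i+m_j},\qquad d_i=\sum_{j\sim i}w_{ij}.
\]
Note that $w_{ij}+w_{ji}=1$, so $\sum_id_i=|\Omega|$. Put $d_-=\min_id_i$, $d_+=\max_id_i$ and $D=\operatorname{diag}(d_i)$. Let $A$ be the symmetric matrix with $A_{ij}=\sqrt{w_{ij}w_{ji}}$ for $i\sim j$ and zeros elsewhere. If $g_i=h_if_i$, then
\[
g^T(D\pm A)g=\sum_{ij\in\Omega}c_{ij}(f_i\pm f_j)^2.
\]
Hence $0\preceq D-A\preceq2D$ and $(D-A)h=0$. The second smallest eigenvalue of $D-A$ is
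\begin{equation}\label{eq:gamma}
\gamma=\min_{f\text{ nonconstant}}\frac{\sum_{ij\in\Omega}c_{ij}(f_i-f_j)^2}{\min_{y\in\R}\sum_im_i(f_i-y)^2}.
\end{equation}
For equal masses, $\gamma=a/2$ and $d_+=\Delta/2$.

\begin{lemma}\label{lem:graph}
The following statements hold.
\begin{itemize}
\item[(i)] $\gamma I\preceq D-A+\gamma hh^T\preceq2d_+I$.
\item[(ii)] $\gamma(m_i+m_j)\le1$ for all $i\in\cV_1$ and $j\in\cV_2$. Moreover, $\gamma\le d_-+1$.
\item[(iii)] For every $j$, the rows of $A$ indexed by the neighbours of $j$ form a matrix of spectral norm at most $\sqrt{d_+(t+1)}$.
\item[(iv)] If $d_->0$, then $m_j\le d_+(t+1)/d_-^3$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

For $\varphi=(\varphi_i)_{i\in\cV}$ with $\varphi_i\in\R^r$, define the matrix $Z(\varphi)$ by
\[
Z(\varphi)_{ij}=h_i^{-1}x_j^T\varphi_i+h_j^{-1}x_i^T\varphi_j,\qquad i\in\cV_1,\ j\in\cV_2 .
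\]
The map $\varphi\mapsto Z(\varphi)$ has range $T_M$. The \emph{scaled Jacobian} $J:\R^{nr}\to\R^\Omega$ and an auxiliary map $\Gamma:\R^{nr}\to\R^{r\times r}$ are given by
\begin{align*}
(J\varphi)_{ij}&=\sqrt{c_{ij}}\,Z(\varphi)_{ij}=\sqrt{w_{ij}}\,x_j^T\varphi_i+\sqrt{w_{ji}}\,x_i^T\varphi_j,\\
\Gamma\varphi&=\sum_{i\in\cV_1}h_i\varphi_ix_i^T-\sum_{j\in\cV_2}h_jx_j\varphi_j^T .
\end{align*}
The vector $\Gamma^T\Theta$ has components $h_i\Theta x_i$ on $\cV_1$ and $-h_j\Theta^Tx_j$ on $\cV_2$, so $Z(\Gamma^T\Theta)=0$. These vectors change the factorization of $M$ but not $M$. Consequently, every element of $T_M$ equals $Z(\varphi)$ for some $\varphi$ with $\Gamma\varphi=0$. We study the random variables
\[
\sigma=\min\{\|J\varphi\|:\ \|\varphi\|=1,\ \Gamma\varphi=0\},\qquad
\sigma'=\min\{\|J^T\psi\|:\ \|\psi\|=1\}.
\]
The map $\proj_\Omega:T_M\to\R^\Omega$ is injective if $\sigma>0$, and surjective if $\sigma'>0$.

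\subsection{Estimates on polynomial test vectors}

We now let $\varphi$ and $\psi$ be polynomials in $\Pi_p$, with $p\ge1$, and use $L^2$ norms. Split $J=J_++J_-$, where
\[
(J_+\varphi)_{ij}=\sqrt{w_{ij}}\,\delta_j\varphi_i+\sqrt{w_{ji}}\,\delta_i\varphi_j,\qquad
(J_-\varphi)_{ij}=\sqrt{w_{ij}}\dv_j\varphi_i+\sqrt{w_{ji}}\dv_i\varphi_j .
\]
The size of $J_-$ is determined by the rank, and that of $J_+$ by the graph.

\begin{lemma}\label{lem:minus}
We have $(r-p)\|\psi\|^2\le\|J_-^*\psi\|^2\le(r+p)\|\psi\|^2$ and $\|J_-\varphi\|^2\le(r+p)\|\varphi\|^2$.
\end{lemma}

\begin{proof}
Since $(J_-^*\psi)_i=\sum_{j\sim i}\sqrt{w_{ij}}\,\partial_j^*\psi_{ij}$ and $w_{ij}+w_{ji}=1$, the first claim follows from Lemma~\ref{lem:gauss}(ii). The second follows by applying the first to $\psi=J_-\varphi$ in $\|J_-\varphi\|^2=\ip{\varphi}{J_-^*\psi}$.
\end{proof}

Decompose each $\varphi_i$ orthogonally as $\varphi_i^{(0)}+\varphi_i^{(1)}+\varphi_i^{(2)}$, according to whether $N_i=0$, $N_i=1$ or $N_i\ge2$. Then $\varphi_i^{(1)}=F_ix_i$, where the $r\times r$ matrix $F_i\in\Pi_{p-1}$ does not depend on $x_i$, and $\|F_i\|=\|\varphi_i^{(1)}\|$. Put
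\[
G_i=F_i\quad(i\in\cV_1),\qquad G_j=-F_j^T\quad(j\in\cV_2),\qquad \cE\varphi=G=(G_i)_{i\in\cV}.
\]
The matrices $D$ and $A$ act on such families through the vertex index. Define
\begin{equation}\label{eq:Q}
\cQ(\varphi)=\ip{\varphi}{D\varphi}-\ip{G}{AG}
=\sum_id_i\big(\|\varphi_i^{(0)}\|^2+\|\varphi_i^{(2)}\|^2\big)+\ip{G}{(D-A)G}\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:plus}
We have $\big|\,\|J_+\varphi\|-\sqrt{\cQ(\varphi)}\,\big|\le4\sqrt p\,\|\varphi\|$.
\end{lemma}

\begin{proof}
Assume $\|\varphi\|=1$ and write $\cQ=\cQ(\varphi)$. With sums over ordered adjacent pairs,
\[
\|J_+\varphi\|^2=\sum_{i\sim j}w_{ij}\|\delta_j\varphi_i\|^2+\sum_{i\sim j}A_{ij}\ip{\delta_j\varphi_i}{\delta_i\varphi_j}.
\]
Put $\nu_{ij}=\ip{\varphi_i}{N_j\varphi_i}$, so that $\sum_{i\sim j}\nu_{ij}\le p$. By Lemma~\ref{lem:gauss}(i), the first sum differs from $\ip{\varphi}{D\varphi}$ by at most $p$.

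For $i\sim j$, the commutation rule gives
\[
\ip{\delta_jf}{\delta_ig}=\sum_{\alpha,\beta}\ip{\partial_{i\beta}f_\alpha}{\partial_{j\alpha}g_\beta}.
\]
This vanishes if $f=\varphi_i^{(0)}$ or $g=\varphi_j^{(0)}$. For $f=\varphi_i^{(1)}$ and $g=\varphi_j^{(1)}$ it equals $\ip{F_i}{F_j^T}=-\ip{G_i}{G_j}$. Therefore
\begin{equation}\label{eq:cross}
\ip{\delta_j\varphi_i}{\delta_i\varphi_j}+\ip{G_i}{G_j}
=\ip{\delta_j\varphi_i^{(2)}}{\delta_i\varphi_j}+\ip{\delta_j\varphi_i^{(1)}}{\delta_i\varphi_j^{(2)}}.
\end{equation}
The polynomial $\delta_j\varphi_i^{(2)}$ lies in the subspace $N_i\ge2$. In the first term on the right we may thus replace $\varphi_j$ by its component $g$ in the subspace $N_i\ge1$. By Lemma~\ref{lem:gauss}(i),
\[
\|\delta_ig\|^2\le\|g\|^2+\ip{g}{N_ig}\le2\nu_{ji},\qquad
\|\delta_j\varphi_i^{(2)}\|^2\le\|\varphi_i^{(2)}\|^2+\nu_{ij}.
\]
So this term is at most $b_{ij}=(\|\varphi_i^{(2)}\|^2+\nu_{ij})^{1/2}(2\nu_{ji})^{1/2}$ in absolute value. The same argument bounds the second term in \eqref{eq:cross} by $b_{ji}$. By the Cauchy--Schwarz inequality and \eqref{eq:Q},
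\[
\sum_{i\sim j}A_{ij}(b_{ij}+b_{ji})
\le2\Big(\sum_{i\sim j}w_{ij}\big(\|\varphi_i^{(2)}\|^2+\nu_{ij}\big)\Big)^{1/2}\Big(2\sum_{i\sim j}w_{ji}\nu_{ji}\Big)^{1/2}
\le2\sqrt{2p(\cQ+p)} .
\]
Altogether, $\big|\,\|J_+\varphi\|^2-\cQ\big|\le3\sqrt{p\cQ}+4p$. This gives $\|J_+\varphi\|\le\sqrt\cQ+2\sqrt p$. The lower bound is trivial unless $\sqrt\cQ\ge4\sqrt p$, and in that case $\cQ-3\sqrt{p\cQ}-4p\ge(\sqrt\cQ-4\sqrt p)^2$.
\end{proof}

The form $\cQ$ does not control the mean $\bar G=\sum_ih_iG_i$. The map $\Gamma$ supplies this missing term. Item (iii) below shows that it does so without enlarging the contribution of the rank.

\begin{lemma}\label{lem:gauge}
There is a decomposition $\Gamma\varphi=\bar G+\Gamma_2\varphi+\Gamma_+\varphi$ such that
\begin{itemize}
\item[(i)] $\gamma\|\Gamma_2\varphi\|^2\le4p\|\varphi\|^2$;
\item[(ii)] $\|\Gamma_+\varphi\|^2\le2(r+p)(\max_im_i)\|\varphi\|^2$;
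\item[(iii)] $\|J_-\varphi\|^2+\gamma\|\Gamma_+\varphi\|^2\le(r+p+1)\|\varphi\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Substitute $x_{i\alpha}=\partial_{i\alpha}+\partial^*_{i\alpha}$ in the definition of $\Gamma$. The derivatives annihilate the $\varphi_i^{(0)}$ and produce $\bar G$ from the $\varphi_i^{(1)}$. Let $\Gamma_2\varphi$ be what they produce from the $\varphi_i^{(2)}$. The remaining part is
\begin{equation}\label{eq:gammaplus}
(\Gamma_+\varphi)_{\alpha\beta}=\sum_{i\in\cV_1}h_i\partial^*_{i\beta}\varphi_{i\alpha}-\sum_{j\in\cV_2}h_j\partial^*_{j\alpha}\varphi_{j\beta}.
\end{equation}
Put $\theta_i=\gamma m_i$. By Lemma~\ref{lem:graph}(ii), $\theta_i+\theta_j\le1$ whenever $i$ and $j$ lie on opposite sides.

(i) Fix a side, and let $R_i=(\partial_{i\beta}\varphi^{(2)}_{i\alpha})_{\alpha,\beta}$ for $i$ on that side. Let $R_{i,\ell}$ be its component in the joint eigenspace on which the operators $N_u$ of that side take the values $\ell=(\ell_u)$. It vanishes unless $\ell_i\ge1$, and
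\[
\sum_\ell\frac{\|R_{i,\ell}\|^2}{\ell_i+1}=\|\varphi_i^{(2)}\|^2 .
\]
Since $\sum_{i:\ell_i\ge1}(\ell_i+1)\le2p$, the Cauchy--Schwarz inequality in each eigenspace gives $\|\sum_ih_iR_i\|^2\le2p\sum_im_i\|\varphi_i\|^2$. Combining the two sides costs a factor $2$, and $\theta_i\le1$.

(ii) By Lemma~\ref{lem:gauss}(ii), each of the two sums in \eqref{eq:gammaplus} defines a matrix of squared norm at most $(r+p)\sum m_i\|\varphi_i\|^2$, the sum being over its side. The claim follows.

(iii) Put $z_{ij}=\dv_j\varphi_i$ for all $i,j$ on opposite sides, adjacent or not. By the commutation rule, the inner product of the two matrices in \eqref{eq:gammaplus} is $\sum_{i\in\cV_1,j\in\cV_2}h_ih_j\ip{z_{ij}}{z_{ji}}$. In the symmetric model there is the extra term $\sum_{i\in\cV_1}h_ih_{i'}\ip{\varphi_i}{\varphi_{i'}}$, where $i'$ is the column with $x_{i'}=x_i$. Multiplied by $2\gamma$, this term is at most $\|\varphi\|^2$ in absolute value. In both models, therefore,
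\begin{equation}\label{eq:gp}
\gamma\|\Gamma_+\varphi\|^2\le(r+p)\sum_i\theta_i\|\varphi_i\|^2+\|\varphi\|^2-2\sum_{i\in\cV_1,j\in\cV_2}\sqrt{\theta_i\theta_j}\,\ip{z_{ij}}{z_{ji}} .
\end{equation}
The vectors $(\sqrt{w_{ij}},\sqrt{w_{ji}})$ and $(\sqrt{\theta_i},-\sqrt{\theta_j})$ of $\R^2$ are orthogonal and have length at most one. Hence
\[
\|\sqrt{w_{ij}}z_{ij}+\sqrt{w_{ji}}z_{ji}\|^2+\|\sqrt{\theta_i}z_{ij}-\sqrt{\theta_j}z_{ji}\|^2\le\|z_{ij}\|^2+\|z_{ji}\|^2 .
\]
Sum over all $(i,j)\in\cV_1\times\cV_2$, discard the first term when $ij\notin\Omega$, and expand the second. By Lemma~\ref{lem:gauss}(iii),
\[
\|J_-\varphi\|^2-2\sum_{i\in\cV_1,j\in\cV_2}\sqrt{\theta_i\theta_j}\,\ip{z_{ij}}{z_{ji}}
\le\sum_i(1-\theta_i)\sum_j\|z_{ij}\|^2\le(r+p)\sum_i(1-\theta_i)\|\varphi_i\|^2 .
\]
Combining this with \eqref{eq:gp} proves (iii).
\end{proof}

The map $\cE$ is a contraction and commutes with diagonal matrices. If $\E_i$ denotes integration over $x_i$, its adjoint is
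\[
(\cE^*H)_i=(\E_iH_i)x_i\quad(i\in\cV_1),\qquad(\cE^*H)_j=-(\E_jH_j)^Tx_j\quad(j\in\cV_2).
\]
The next lemma shows that, for small overlap, $J_-$ almost vanishes on the range of $\cE^*A$.

\begin{lemma}\label{lem:overlap}
Let $H=(H_i)_{i\in\cV}\in\Pi_p$ be a family of $r\times r$ matrices, and let $\Lambda$ be diagonal with $\|\Lambda\|_2\le1$. Then
\[
\|J_-\cE^*\Lambda AH\|^2\le d_+(t+1)(r+p)\|H\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\varphi=\cE^*\Lambda AH$. Since $w_{ij}+w_{ji}=1$, we have $\|J_-\varphi\|^2\le\sum_j\sum_{i\sim j}\|\dv_j\varphi_i\|^2$. Fix $j\in\cV_2$, and let $\dv_jH_l$ be the vector of the divergences of the columns of $H_l$. For $i\sim j$,
\[
\dv_j\varphi_i=\Lambda_{ii}\,x_i^T\,\E_i\sum_{l\in\cV_2}A_{il}\dv_jH_l,
\qquad\text{so}\qquad
\|\dv_j\varphi_i\|\le\Big\|\sum_{l\in\cV_2}A_{il}\dv_jH_l\Big\| .
\]
By Lemma~\ref{lem:graph}(iii), $\sum_{i\sim j}\|\dv_j\varphi_i\|^2\le d_+(t+1)\sum_{l\in\cV_2}\|\dv_jH_l\|^2$. Summing over $j\in\cV_2$ and using Lemma~\ref{lem:gauss}(iii) gives at most $d_+(t+1)(r+p)\sum_{l\in\cV_2}\|H_l\|^2$. The vertices $j\in\cV_1$ are treated in the same way, with $H_l^T$, $l\in\cV_1$, in place of $H_l$.
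\end{proof}

\subsection{The smallest singular value}

Let $\tilde J\varphi=(J\varphi,\sqrt\gamma\,\Gamma\varphi)$, and put
\begin{equation}\label{eq:b}
\begin{aligned}
b_1&=\sqrt\gamma-\sqrt r,\\
b_2&=\sqrt\gamma\,\big(1-\sqrt{r/d_-}\,\big)-3(d_+/d_-)\sqrt{t+1},\\
b_3&=\sqrt r-\sqrt{d_+}-\sqrt{t+1}.
\end{aligned}
\end{equation}
Statements that involve $b_2$ assume $d_->0$.

\begin{lemma}\label{lem:lowdegree}
Let $(B,b)$ be one of the pairs $(\tilde J,b_1)$, $(\tilde J,b_2)$, $(J^T,b_3)$. For every $p\ge1$ and every vector $f\in\Pi_p$ of the appropriate size,
\[
(b-9\sqrt p)\|f\|\le\|Bf\|\le\big(\sqrt{2d_+}+\sqrt r+8\sqrt p\big)\|f\| .
\]
\end{lemma}

\begin{proof}
\emph{First pair.} Let $\|\varphi\|=1$ and $q=(\cQ(\varphi)+\gamma\|\bar G\|^2)^{1/2}$. By \eqref{eq:Q} and Lemma~\ref{lem:graph}(i)--(ii), $\gamma-1\le q^2\le2d_+$. In particular $q\ge\sqrt\gamma-1$. Write
\[
\tilde J\varphi=(J_+\varphi,\sqrt\gamma\,\bar G)+(0,\sqrt\gamma\,\Gamma_2\varphi)+(J_-\varphi,\sqrt\gamma\,\Gamma_+\varphi).
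\]
Lemma~\ref{lem:plus} and Lemma~\ref{lem:gauge}(i) give
\begin{equation}\label{eq:master}
\big|\,\|\tilde J\varphi\|-q\,\big|\le6\sqrt p+\big(\|J_-\varphi\|^2+\gamma\|\Gamma_+\varphi\|^2\big)^{1/2}.
\end{equation}
By Lemma~\ref{lem:gauge}(iii), the right-hand side is at most $\sqrt r+8\sqrt p$. Both bounds follow.

\emph{Second pair.} Only the lower bound is new. We may assume $r\le d_-$, since otherwise $b_2<0$. Then $\gamma\le d_-+1\le2d_-$. With $\eta=\sqrt{(r+p)/d_-}$ and $\tau=(d_+/d_-)\sqrt{t+1}$, we obtain
\begin{equation}\label{eq:eta}
\sqrt\gamma\,(1-\eta)\ge b_2+3\tau-\sqrt{2p}.
\end{equation}
If $\eta>1$, this gives $b_2\le\sqrt{2p}$ and there is nothing to prove. Assume $\eta\le1$.

Since $-D\preceq A\preceq D$, the operator $\cS=D^{-1/2}\cE^*A\cE D^{-1/2}$ is a self-adjoint contraction on the vectors in $\Pi_p$.With $y=D^{1/2}\varphi$, we have $\cQ(\varphi)=\|(I-\cS)^{1/2}y\|^2$. On $[-1,1]$ we have the identity $1=\sqrt{1-u}+ug(u)$, where $g(u)=(1+\sqrt{1-u})^{-1}\in(0,1]$. Therefore
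\[
\varphi=D^{-1/2}(I-\cS)^{1/2}y+\cE^*D^{-1}AH,\qquad H=\cE D^{-1/2}g(\cS)y,\qquad\|H\|\le\sqrt{d_+/d_-}.
\]
Apply Lemma~\ref{lem:minus} to the first term and Lemma~\ref{lem:overlap} to the second. This yields $\|J_-\varphi\|\le\eta(q+\tau)$. Lemma~\ref{lem:gauge}(ii), Lemma~\ref{lem:graph}(iv) and $\gamma\le2d_+$ yield $\sqrt\gamma\,\|\Gamma_+\varphi\|\le2\eta\tau$. By \eqref{eq:master} and \eqref{eq:eta},
\[
\|\tilde J\varphi\|\ge(1-\eta)q-3\tau-6\sqrt p\ge b_2-\sqrt{2p}-1-6\sqrt p\ge b_2-9\sqrt p .
\]

\emph{Third pair.} By Lemmas~\ref{lem:minus} and~\ref{lem:plus}, the norm of $J$ on $\Pi_{p+1}$ is at most $\sqrt{2d_+}+\sqrt r+5\sqrt{p+1}$. The upper bound follows from $\|J^T\psi\|^2=\ip{\psi}{JJ^T\psi}$.

For the lower bound we may assume $p\le r/2$. Let $\|\psi\|=1$, $\varphi=J_-^*\psi\in\Pi_{p+1}$ and $G=\cE\varphi\in\Pi_p$. Lemma~\ref{lem:minus} gives $\|\varphi\|\ge\sqrt{r-p}\ge\frac12\sqrt{r+p}$. By Lemma~\ref{lem:overlap},
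\[
|\ip{G}{AG}|=|\ip{\psi}{J_-\cE^*AG}|\le\sqrt{d_+(t+1)(r+p)}\,\|\varphi\|\le2\sqrt{d_+(t+1)}\,\|\varphi\|^2 .
\]
Hence $\cQ(\varphi)\le(\sqrt{d_+}+\sqrt{t+1})^2\|\varphi\|^2$. Using Lemma~\ref{lem:plus}, we conclude that
\[
\|J^T\psi\|\,\|\varphi\|\ge\ip{\psi}{J\varphi}=\|\varphi\|^2+\ip{\psi}{J_+\varphi}
\ge\big(\sqrt{r-p}-\sqrt{d_+}-\sqrt{t+1}-4\sqrt{p+1}\big)\|\varphi\| .
\]
The bracket is at least $b_3-9\sqrt p$.
\end{proof}

We can now prove the main estimate. It holds for every pattern and every choice of masses.

\begin{theorem}\label{thm:main}
Let the factors follow either Gaussian model, let $b_1,b_2,b_3$ be given by \eqref{eq:b}, and put $d=\max\{d_+,r\}$. For every $s>0$, each of the inequalities
\[
\sigma\ge b_1-s,\qquad\sigma\ge b_2-s,\qquad\sigma'\ge b_3-s
\]
fails with probability at most $6nr\exp\big(-s^3/(2600\sqrt d)\big)$. In particular, for
\[
s=s_*:=22\big(\sqrt d\log n\big)^{1/3},
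\]
each fails with probability at most $3n^{-2}$.
\end{theorem}

\begin{proof}
Let $(B,b)$ be as in Lemma~\ref{lem:lowdegree}. The least eigenvalue of $L=B^TB$ is at most $\sigma^2$ for $B=\tilde J$, and equals $(\sigma')^2$ for $B=J^T$. We may assume $s<b$, so that $s<\sqrt{2d}$. The order $N$ of $L$ is at most $nr$: in the third case $b>0$ implies $|\Omega|\le nd_+\le nr$.

Let $p=2\ell$ be the largest even integer with $p\le s^2/324$. If $p=0$, the claimed bound exceeds one. Otherwise $9\sqrt p\le s/2$. Let $\mathsf L$ be multiplication by $L$ followed by the $L^2$ projection onto $\Pi_p$, acting on the vectors in $\Pi_p$. It is self-adjoint, with $\ip{f}{\mathsf Lf}=\|Bf\|^2$. By Lemma~\ref{lem:lowdegree}, its spectrum lies in $[z_0,16d]$, where $z_0=(b-s/2)^2$.

The entries of $L$ have degree two. Hence $L^je=\mathsf L^je$ for every constant vector $e$ and every $j\le\ell$. Let $T_\ell$ be the Chebyshev polynomial, and put
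\[
\pi(z)=T_\ell\Big(1+2\,\frac{z_0-z}{16d-z_0}\Big).
\]
Then $|\pi|\le1$ on $[z_0,16d]$. Summing over the canonical basis of $\R^N$, we get
\[
\E\operatorname{tr}\pi(L)^2=\sum_e\|\pi(\mathsf L)e\|^2\le N .
\]
Suppose that $L$ has an eigenvalue $z\le(b-s)^2$. Then $z_0-z\ge s^2/4$. With $u=s/(8\sqrt d)\le\sqrt2/8$, this implies
\[
\pi(z)\ge T_\ell(1+2u^2)\ge\tfrac12(1+2u)^\ell\ge\tfrac12e^{\ell u}.
\]
By Markov's inequality, this event has probability at most $4Ne^{-pu}$. The result follows from $p>s^2/324-2$ and $4e^{2u}\le6$. The last claim uses $22^3>4\cdot2600$ and $r\le n/2$.
\end{proof}

\section{Application to matrix completion}

Since $3n^{-2}<1$, Theorem~\ref{thm:main} produces a matrix with $\sigma>0$ or $\sigma'>0$ whenever the relevant bound exceeds $s_*$. We use this to derive conditions on the pattern, and then return to alternating projections.

\subsection{Uniqueness of the completion}

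The following lemma passes from finite to unique completability. The principle is known, and rests on the argument of Connelly \cite{Connelly}; see also \cite{CMNT}. We include a direct proof.

\begin{lemma}\label{lem:unique}
If $r+1\le\min\{n_1,n_2\}$ and $\Omega$ is finitely completable in rank $r+1$, then $\Omega$ is uniquely completable in rank $r$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

\begin{theorem}\label{thm:spectral}
Every pattern that satisfies \eqref{eq:headline} is uniquely completable in rank $r$. In particular, for each $\varepsilon>0$ there is $C_\varepsilon$ such that this holds whenever
\[
a\ge(2+\varepsilon)r\qquad\text{and}\qquad a^3\ge C_\varepsilon\Delta\log^2n .
\]
\end{theorem}

\begin{proof}
Take equal masses, so that $\gamma=a/2\le\Delta$. By \eqref{eq:headline} and Lemma~\ref{lem:graph}(ii),
\[
r+1<\gamma\le d_-+1<\min\{n_1,n_2\}+1 .
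\]
We may therefore apply Theorem~\ref{thm:main} in rank $r+1$, and $d\le\Delta$. Then $\sqrt2\,s_*<\xi$, and \eqref{eq:headline} gives $b_1>s_*$. Thus $\Omega$ is finitely completable in rank $r+1$, and Lemma~\ref{lem:unique} applies.

For the last claim, the second assumption gives $\xi\le32\,C_\varepsilon^{-1/6}\sqrt a$. It also gives $a^2\ge C_\varepsilon/2$, since $a\le2\Delta$. So \eqref{eq:headline} holds if $C_\varepsilon$ is large enough.
\end{proof}

For small overlap, the eigenvalue only has to be of the right order. The threshold is then set by the degrees.

\begin{theorem}\label{thm:degree}
For every $\varepsilon\in(0,1)$ and $K\ge1$ there is $c>0$ with the following property. Let $q_1$ and $q_2$ be the smallest degrees of a row and of a column. If
\[
\frac r{q_1}+\frac r{q_2}\le1-\varepsilon,\qquad\Delta\le Kr,\qquad a\ge\frac rK,\qquad t+\log n\le cr,
\]
then $\Omega$ is uniquely completable in rank $r$.
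\end{theorem}

\begin{proof}
We have $r+1\le q_1,q_2\le Kr$. Take masses proportional to $q_1$ on the rows and to $q_2$ on the columns. Then, using \eqref{eq:gamma},
\[
d_-\ge\frac{q_1q_2}{q_1+q_2}\ge\frac r{1-\varepsilon},\qquad d_+\le Kr,\qquad
\gamma\ge\frac{a\min\{q_1,q_2\}}{q_1+q_2}\ge\frac r{2K^2}.
\]
Since $\log n\ge1$, we also have $t+1\le cr$ and $r+1\le(1+c)r$. In rank $r+1$, and for $c<\varepsilon$, it follows that
\[
\frac{b_2-s_*}{\sqrt r}\ge\frac{1-\sqrt{(1-\varepsilon)(1+c)}}{\sqrt2\,K}-3K\sqrt c-22\,K^{1/6}c^{1/3}.
\]
This is positive for small $c$. Theorem~\ref{thm:main} and Lemma~\ref{lem:unique} conclude the proof.
\end{proof}

\begin{remark}
For a biregular pattern, the first assumption reads $rn\le(1-\varepsilon)|\Omega|$. Counting paths of length two from a row gives $n_1t\ge q_1(q_2-1)\ge r^2$, so $r\le cn$. The assumption thus matches the necessary condition $r(n-r)\le|\Omega|$, up to a factor that tends to one with $\varepsilon$ and $c$.
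\end{remark}

\subsection{Transversality and the rank function}

Define
\[
\varrho(\Omega)=\max_{\emptyset\ne S\subseteq\cV}\frac{|\Omega[S]|}{|S|},\qquad
\chi_r(\Omega)=\min_{S\subseteq\cV}\big(r|S|+|\Omega|-|\Omega[S]|\big).
\]
The entries in $\Omega[S]$ depend on $r|S|$ variables only. Hence $\rk_r(\Omega)\le\chi_r(\Omega)$, and independence requires $r\ge\varrho(\Omega)$. For the converse we choose the masses as in Zermelo's model of paired comparisons \cite{Zermelo}.

\begin{lemma}\label{lem:masses}
For every $R>\varrho(\Omega)$ there are masses with $d_+\le R$.
\end{lemma}

\begin{proof}
For $y\in[0,\infty)^{\cV}$, let $\Phi(y)=\sum_{ij\in\Omega}\log(e^{-y_i}+e^{-y_j})+R\sum_iy_i$. Each logarithm is at least $-\min\{y_i,y_j\}$. With $S_u=\{i:y_i>u\}$, this gives
\[
\Phi(y)\ge\int_0^\infty\big(R|S_u|-|\Omega[S_u]|\big)\,du\ge(R-\varrho(\Omega))\sum_iy_i .
\]
So $\Phi$ has a minimizer $y$, at which every partial derivative is nonnegative. For masses proportional to $e^{y_i}$, the $i$-th partial derivative is $R-d_i$.
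\end{proof}

\begin{theorem}\label{thm:count}
\begin{itemize}
\item[(i)] A pattern is independent in rank $r$ if
\begin{equation}\label{eq:indep}
\sqrt r>\sqrt{\varrho(\Omega)}+\sqrt{t+1}+22\big(\sqrt r\log n\big)^{1/3}.
\end{equation}
\item[(ii)] For every $\varepsilon\in(0,1)$ there is $c>0$ such that every pattern with $t+\log n\le cr$ satisfies
\[
(1-\varepsilon)\chi_r(\Omega)\le\rk_r(\Omega)\le\chi_r(\Omega),
\]
and is independent in rank $r$ if $\varrho(\Omega)\le(1-\varepsilon)r$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:masses} with $R$ close enough to $\varrho(\Omega)$. Then $d=r$ and $b_3>s_*$, so $\sigma'>0$ with positive probability.

(ii) Let $r'=\lceil(1-\varepsilon)r\rceil\le(1-\varepsilon+c)r$. Choose $c$ so that $\sqrt{1-\varepsilon+c}+\sqrt c+22c^{1/3}<1$. By (i), every $\Omega'\subseteq\Omega$ with $\varrho(\Omega')\le r'$ is independent in rank $r$. This proves the last claim.

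Now take $r'$ copies of each vertex, and allow an element of $\Omega$ to be matched to a copy of either endpoint. By K\"onig's theorem, a maximum matching has the size of a minimum vertex cover, which is $\chi_{r'}(\Omega)$. The set $\Omega'$ of matched elements satisfies $\varrho(\Omega')\le r'$. Hence
\[
\rk_r(\Omega)\ge|\Omega'|=\chi_{r'}(\Omega)\ge\frac{r'}r\,\chi_r(\Omega).\qedhere
\]
\end{proof}

Theorem~\ref{thm:count} needs no assumption on expansion or on the maximum degree.

\subsection{Convergence results}

Let $\omega\in(0,1]$ be the smallest nonzero singular value of $\proj_\Omega\proj_{T_M}$, and let $\sigma_r(M)$ be the $r$-th singular value of $M$.

\begin{lemma}\label{lem:angle}
Suppose that $\proj_\Omega:T_M\to\R^\Omega$ is injective or surjective. If $Y\in\cC_r$ and $\|Y-M\|\le\omega\sigma_r(M)/8$, then $Y$ has rank $r$ and
\[
\|\proj_{T_Y}\proj_\Omega(Y-M)\|\ge\tfrac\omega2\|\proj_\Omega(Y-M)\| .
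\]
In the injective case, also $\|\proj_\Omega(Y-M)\|\ge\frac34\omega\|Y-M\|$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:angle}.
\end{proof}

\begin{theorem}\label{thm:apm}
Suppose that $\proj_\Omega:T_M\to\R^\Omega$ is injective or surjective, and put $\vartheta=\zeta\kappa\omega^2/16$. Let $(X^k,Y^k)$ satisfy \eqref{eq:step1}--\eqref{eq:step2}, with
\begin{equation}\label{eq:start}
\|Y^0-M\|+\frac4\vartheta\|X^0-Y^0\|\le\frac{\omega\sigma_r(M)}8 .
\end{equation}
Then $X^k$ and $Y^k$ converge to a matrix $Z^*\in\cC\cap\cC_r$, and
\[
\|Y^k-Z^*\|\le\frac4\vartheta(1-\vartheta)^{k/2}\|X^0-Y^0\| .
\]
In the injective case, $Z^*=M$.
\end{theorem}

\begin{proof}
Put $e_k=\|X^k-Y^k\|$, and suppose that $\|Y^k-M\|\le\omega\sigma_r(M)/8$. Write $X^k-Y^k=W+W'$, where $W=\proj_\Omega(M-Y^k)$ and $W'$ vanishes on $\Omega$. Then
\[
H:=X^{k+1}-Y^k=W+(1-\alpha_k)W',\qquad\|H\|^2\le e_k^2-\alpha_k\|W'\|^2 .
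\]
Let $P$ and $P'$ be the projectors onto the column and row spaces of $Y^k$, and let $g=\|\proj_{T_{Y^k}}H\|$. As in \cite{SU}, we use that $Y^k+\beta_kPH$ and $Y^k+\beta_kHP'$ belong to $\cC_r$, and that $g^2\le\|PH\|^2+\|HP'\|^2$. Since $Y^k_{reg}=Y^k+\beta_kH$, this gives
\[
\dist(Y^k_{reg},\cC_r)^2\le\|Y^k-Y^k_{reg}\|^2-\tfrac12\beta_k^2g^2 .
\]
For every matrix $Y$ we have the identity
\[
\|Y-Y^k_{reg}\|^2-\|Y^k-Y^k_{reg}\|^2=(1-\beta_k)\|Y-Y^k\|^2+\beta_k\big(\|Y-X^{k+1}\|^2-\|H\|^2\big).
\]
Taking $Y=Y^{k+1}$ and using \eqref{eq:step2}, we obtain
\[
e_{k+1}^2\le\|H\|^2-\tfrac12\zeta\beta_kg^2\le e_k^2-\tfrac12\zeta\kappa\big(2\|W'\|^2+g^2\big).
\]
By Lemma~\ref{lem:angle}, $g+\|W'\|\ge\omega\|W\|/2$. Hence $2\|W'\|^2+g^2\ge\omega^2e_k^2/8$, and $e_{k+1}^2\le(1-\vartheta)e_k^2$.

Moreover, $\|Y^{k+1}-Y^k\|\le e_{k+1}+\|H\|\le2e_k$, and $\sum_{k\ge0}2(1-\vartheta)^{k/2}\le4/\vartheta$. By \eqref{eq:start} and induction, all the $Y^k$ stay in the ball where the argument applies. Summing the step lengths gives convergence and the stated bound. The limit lies in both closed sets because $e_k\to0$. In the injective case, it equals $M$ by the last claim of Lemma~\ref{lem:angle}.
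\end{proof}

\begin{corollary}\label{cor:rate}
Suppose that $\Omega$ satisfies \eqref{eq:headline}, or \eqref{eq:indep}, or the assumptions of Theorem~\ref{thm:degree}. Then, for almost every $(U,V)$ and every $\zeta\in(0,1]$, APM, RAPM and iRAPM converge linearly to a solution of \eqref{eq:problem} from every starting point that satisfies \eqref{eq:start}. In the first and third cases the limit is $M$.

Under \eqref{eq:headline} and the independent Gaussian model,
\begin{equation}\label{eq:omega}
\omega^2\ge\frac{\big(\sqrt a-\sqrt{2r}-\xi\big)^2}{9n}
\end{equation}
with probability at least $1-3n^{-2}-e^{-n_1/2}-e^{-n_2/2}$.
\end{corollary}

\begin{proof}
The first part combines Theorems~\ref{thm:spectral}, \ref{thm:degree}, \ref{thm:count} and~\ref{thm:apm}.

For the second, $\Pr(\|U\|_2>\sqrt{n_1}+\sqrt r+u)\le e^{-u^2/2}$ \cite{DS}. So $\|U\|_2\le3\sqrt{n_1}$ and $\|V\|_2\le3\sqrt{n_2}$, except with probability at most $e^{-n_1/2}+e^{-n_2/2}$. For equal masses and $\varphi\in\R^{nr}$, we then have
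\[
\|Z(\varphi)\|\le3n\|\varphi\|,\qquad\|\proj_\Omega Z(\varphi)\|=\sqrt{2n}\,\|J\varphi\| .
\]
Representing each tangent vector by a $\varphi$ with $\Gamma\varphi=0$ gives $\omega^2\ge2\sigma^2/(9n)$. Theorem~\ref{thm:main} with $s=s_*$ yields \eqref{eq:omega}.
\end{proof}

\section{Examples}

We show that the main features of the bounds cannot be improved, and give an application to a second affine rank problem.

\subsection{Sharpness}

\emph{The factor 2.} Let $\Omega$ be the incidence pattern of a projective plane of order $q$. Then
\[
n_1=n_2=q^2+q+1,\qquad\Delta=q+1,\qquad a=q+1-\sqrt q,\qquad t=1,\qquad\varrho(\Omega)=\tfrac{q+1}2 .
\]
By Theorems~\ref{thm:spectral} and~\ref{thm:count}, there is an absolute constant $C$ such that $\Omega$ is uniquely completable for $r\le q/2-Cq^{2/3}\log^{1/3}q$ and independent for $r\ge q/2+Cq^{2/3}\log^{1/3}q$. For $r\ge q/2+1$ we have $|\Omega|<r(n-r)$, so $\Omega$ is not finitely completable. The factor $2$ in Theorem~\ref{thm:spectral} is therefore optimal.

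\emph{The overlap.} A fully observed $m\times m$ block has $\varrho=m/2$, but is independent only for $r\ge m$. Theorem~\ref{thm:count}(ii) thus fails without an assumption that excludes dense blocks.

\emph{The rate.} In the injective case, the worst-case asymptotic factor of APM is $1-\omega^2$ \cite{VCR}. Let $f$ be a unit Laplacian eigenvector for $a$, orthogonal to the constants. For each $\alpha,\beta$, the matrix with entries $(f_i-f_j)x_{i\alpha}x_{j\beta}$ lies in $T_M$. Summing over $\alpha$ and $\beta$ gives
\[
\omega^2\sum_{i\in\cV_1,j\in\cV_2}(f_i-f_j)^2\|x_i\|^2\|x_j\|^2\le\sum_{ij\in\Omega}(f_i-f_j)^2\|x_i\|^2\|x_j\|^2 .
\]
The complete bipartite graph has algebraic connectivity $\min\{n_1,n_2\}$. Hence
\[
\omega^2\le\Big(\frac{\max_i\|x_i\|}{\min_i\|x_i\|}\Big)^4\frac a{\min\{n_1,n_2\}} .
\]
For Gaussian factors with $r/\log n\to\infty$, the first factor tends to one in probability. If also the aspect ratio is bounded, $a\ge(2+\varepsilon)r$ and $a^3\gg\Delta\log^2n$, then \eqref{eq:omega} has the correct order $a/n$.

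\subsection{Euclidean embedding}\label{sec:rigid}

A graph is \emph{generically rigid} in $\R^m$ if, at a generic placement of its vertices, every infinitesimal motion that preserves the edge lengths is a rigid motion. Whiteley's coning theorem \cite{Whiteley} states that this holds if and only if the graph obtained by adding a vertex adjacent to all others is generically rigid in $\R^{m+1}$.

\begin{corollary}\label{cor:rigid}
Consider a $\Delta$-regular simple graph on $N$ vertices in which all adjacency eigenvalues but the largest have modulus at most $\lambda$. If
\[
\sqrt{2m+2}\le\sqrt{\Delta-\lambda}-32\big(\sqrt\Delta\log2N\big)^{1/3},
\]
then the graph is generically rigid in $\R^m$. If $\lambda=o(\Delta)$ and $\log N\ll\Delta\ll N$, the largest dimension in which it is generically rigid is $(\frac12+o(1))\Delta$.
\end{corollary}

\begin{proof}
Let $\Omega$ be the support of the adjacency matrix, so that $n=2N$ and $a\ge\Delta-\lambda$. Apply Theorem~\ref{thm:main} in the symmetric model, with equal masses and $r=m+1$. We obtain a matrix $U$ of rank $r$ such that $\proj_\Omega$ is injective on $T_{UU^T}$. The same then holds for generic $U$.

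Place the vertices at the rows of $U$ and the added vertex at the origin. Consider an infinitesimal motion that fixes the origin, with velocity matrix $X$. The edge constraints force $XU^T+UX^T$ to vanish on $\Omega$, and hence everywhere. So the motion preserves all distances, and it is rigid because the points affinely span $\R^r$. The coning theorem gives the first claim.

Conversely, a non-complete graph that is rigid in $\R^m$ satisfies $m\le\Delta$ and $N\Delta/2\ge mN-m(m+1)/2$. For $\Delta\ll N$, this gives $m\le(\frac12+o(1))\Delta$.
\end{proof}

\section{Conclusions and perspectives}

For generic matrices, the geometry that governs alternating projections can be certified from the pattern alone. When $a^3\gg\Delta\log^2n$, algebraic connectivity slightly above $2r$ gives uniqueness and local linear convergence, and the factor $2$ is optimal. When $t+\log n\ll r$, a count over subgraphs determines the transversality threshold and the rank function up to a factor $1+o(1)$.

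Several questions remain. We do not know whether the dependence on $\Delta$ and $\log n$ can be removed from the statements about generic matrices. For $r$ proportional to $n$, our conditions do not capture the term $-r^2$ in the dimension of $\cC_r$. Finally, we do not know whether a starting point satisfying \eqref{eq:start} can be computed in polynomial time on every pattern that satisfies \eqref{eq:headline}.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

\emph{Item (i).} The unit vector $h$ lies in the kernel of $D-A$, and adding $\gamma hh^T$ changes its eigenvalue to $\gamma$. The other eigenvalues lie in $[\gamma,2d_+]$.

\emph{Item (ii).} Let $\mu=m_i+m_j<1$, and let $f$ be the indicator of $\{i,j\}$. The denominator in \eqref{eq:gamma} is $\mu(1-\mu)$. Each other vertex $l$ is adjacent to at most one of $i,j$, by an edge of weight at most $m_l$. So the numerator is at most $1-\mu$, and $\gamma\mu\le1$. The diagonal entries in (i) now give $\gamma\le d_i+\gamma m_i\le d_i+1$ for every vertex $i$.

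\emph{Item (iii).} The squared norm is the spectral radius of the principal submatrix of $A^2$ on the neighbours of $j$. Since $h_i^{-1}A_{il}h_l=w_{il}$ for $i\sim l$, this submatrix is similar to a nonnegative matrix with row sums
\[
\sum_{l\sim i}w_{il}\sum_{i'\sim l,\ i'\sim j}w_{li'}\le d_j+t\,d_i\le d_+(t+1).
\]
Here the term $l=j$ contributes at most $d_j$, and for $l\ne j$ the inner sum is at most $t$.

\emph{Item (iv).} Since $Ah=Dh$, item (iii) gives $d_-^2\sum_{i\sim j}m_i\le d_+(t+1)$. On the other hand, $d_-m_j\le d_jm_j=\sum_{i\sim j}c_{ij}\le\sum_{i\sim j}m_i$. \qed

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}

Let $\mathcal W$ be the Zariski closure of $\proj_\Omega(\cC_r)$. It is irreducible, of dimension $\rk_r(\Omega)$. The pairs $(U,V)$ that are mapped to its singular locus form a proper algebraic subset. Hence, for almost every $(U,V)$, the point $\proj_\Omega M$ is nonsingular and the tangent space of $\mathcal W$ there is $\proj_\Omega(T_M)$.

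By the assumption and Fubini's theorem, for almost every $(U,V)$ there are also vectors $u\notin\operatorname{range}U$ and $v\notin\operatorname{range}V$ such that $\proj_\Omega$ is injective on $T_{M+uv^T}$. This space contains $T_M$, so $\Omega$ is finitely completable in rank $r$.

Fix such a pair. Let $M'\in\cC\cap\cC_r$, and let $u'$ belong to the column space of $M'$. The line $M'+\R u'v^T$ lies in $\cC_r$, so $\proj_\Omega(u'v^T)$ is tangent to $\mathcal W$ at $\proj_\Omega M$. It thus equals $\proj_\Omega Z$ for some $Z\in T_M$. Both $u'v^T$ and $Z$ belong to $T_{M+uv^T}$, so $u'v^T=Z\in T_M$. Since $v\notin\operatorname{range}V$, this forces $u'\in\operatorname{range}U$. Therefore $M'-M\in T_M$, and injectivity gives $M'=M$. \qed

\subsection{Proof of Lemma~\ref{lem:angle}}\label{app:angle}

Let $E=Y-M$, $W=\proj_\Omega E$ and $\eta=\|E\|/\sigma_r(M)\le\omega/8$. Since $\eta<1$, the matrix $Y$ has rank $r$. Let $P_M,P_Y$ be the projectors onto the column spaces of $M,Y$, and $P'_M,P'_Y$ those onto the row spaces. From $(I-P_Y)M=-(I-P_Y)E$ we get
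\[
\|P_M-P_Y\|_2=\|(I-P_Y)P_M\|_2\le\eta ,
\]
and likewise $\|P'_M-P'_Y\|_2\le\eta$. Thus $\proj_{T_Y}-\proj_{T_M}$ has operator norm at most $2\eta$. The component of $E$ orthogonal to $T_M$ is
\[
E^\perp=(I-P_M)Y(I-P'_M)=(I-P_M)P_YE(I-P'_M),\qquad\text{so}\qquad\|E^\perp\|\le\eta\|E\| .
\]

In the injective case,
\[
\|W\|\ge\omega\|E-E^\perp\|-\|E^\perp\|\ge(\omega-2\eta)\|E\|\ge\tfrac34\omega\|E\| .
\]
The distance from $W$ to $\proj_\Omega(T_M)$ is then at most $\|E^\perp\|\le\|W\|/6$. In the surjective case this distance is zero. In both cases, the definition of $\omega$ gives $\|\proj_{T_M}W\|\ge\frac56\omega\|W\|$. Hence
\[
\|\proj_{T_Y}W\|\ge\big(\tfrac56\omega-2\eta\big)\|W\|\ge\tfrac\omega2\|W\| .
\]
This completes the proof. \qed

\end{document}
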